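\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf Separating volatility from jumps at a fixed sampling frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a L\'evy process with an unknown jump distribution is observed at a fixed frequency, its volatility can be estimated only at a logarithmic rate. We show that this is a degenerate case. We consider scalar finite activity jump-diffusions with smooth periodic coefficients, in which the drift and squared volatility are affine in a parameter, the jump rates may depend on the state, and the jump size distributions are unspecified. For every sampling interval there is a dichotomy. A linear function of the parameter can either be estimated at rate $n^{-1/2}$, with a normal limit that is uniform over the jump distributions, or it cannot be estimated at any polynomial rate. An explicit linear condition on the coefficients decides which. In the first case we also obtain rates for maximum likelihood and Bayesian inference.
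\end{abstract}

\section{Introduction}

Jump-diffusions are standard models, in finance and in the sciences, for quantities that usually move continuously and occasionally move abruptly. \citet{GLR} showed how to carry out likelihood-based inference for them from discrete observations with no discretisation error. A statistical obstacle survives the removal of that error, and it recurs throughout their examples: many small jumps look like additional volatility. Their remedies are to fix parameters, to use informative priors, or to choose a jump size distribution with little mass near zero. Each remedy brings in outside information. We ask when the data can separate jumps from volatility without it.

The available theory is discouraging. For a L\'evy process observed at a fixed interval, with an unknown jump density of given smoothness, the best rate for the volatility is a power of $1/\log n$. One might expect state-dependent models to be at least as hard.

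We prove that they are typically much easier. Suppose that jumps arrive at a rate proportional to $\ell(x)$ and that nothing is known about their sizes. Then the jumps can imitate adding a multiple of $\ell$ to the drift, or a multiple of $\ell$ to the squared volatility. In the class of models defined below, \emph{they can imitate nothing else}. Every linear function of the parameter that is unaffected by these two changes can be estimated at rate $n^{-1/2}$ (Theorem~\ref{th:clt}). No other linear function can be estimated at a polynomial rate (Theorem~\ref{th:lower}). This holds for every sampling interval and for any bound on the jump rate, so there may be many jumps between consecutive observations. It also holds uniformly as the jumps become rare or small, where parametric jump models become singular.

The argument starts from the action of the generator $L$ on a single wave $e_\omega(x)=e^{i\omega x}$. With drift $b$ and squared volatility $a$,
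\[
Le_\omega=\{-\tfrac12\omega^2a+i\omega b+\Psi(\omega)\ell\}\,e_\omega ,
\]
so the whole jump distribution enters through one complex number $\Psi(\omega)$. Each eigenfunction $v$ of the forward operator, with eigenvalue $\lambda$, gives a linear equation
\begin{equation}\label{eq:idea}
\int v(x)\{-\tfrac12\omega^2a(x)+i\omega b(x)+\Psi(\omega)\ell(x)-\lambda\}\,e^{i\omega x}\,dx=0 .
\end{equation}
Three things then have to be shown. Finitely many of these equations must suffice. The data, which reveal only $e^{\Delta\lambda}$ at sampling interval $\Delta$, must determine the relevant $\lambda$. And the equations must be estimable at rate $n^{-1/2}$, although the jump distribution is not.

The rest of this section discusses earlier work and defines the model. Section~\ref{sec:tech} collects the technical tools. Sections~\ref{sec:sep} and~\ref{sec:conf} give the two halves of the dichotomy, and Section~\ref{sec:ex} gives examples. Proofs are in the appendices.

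\subsection{Literature review on separating jumps from volatility}

When the sampling interval tends to zero, jumps can be recognised by their size; see \citet{AS}, \citet{SY} and \citet{Man}. This is not possible at a fixed interval. There, logarithmic rates for the volatility of a L\'evy process are studied by \citet{Gug} and \citet{Rei}, following \citet{BR} and \citet{NR}. For state-dependent jump-diffusions, \citet{KSJ} prove posterior consistency, without rates, when the volatility is known. Recent advances in exact computation \citep{SG,BJL} do not address the statistical question.

In a few explicitly solvable models the benefit of state dependence is elementary. For a square-root diffusion with jumps at a constant rate, for example, the conditional variance is affine in the state, with a slope that does not involve the jumps. We know of no earlier result giving a polynomial rate for the volatility at a fixed interval in general nonlinear models with an unspecified jump distribution, nor of a criterion for when such a rate exists.

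The use of eigenfunctions for inference is well established for diffusions. It goes back to \citet{HS}, \citet{HST} and \citet{KS}, and was developed by \citet{GHR} and \citet{CV}. The identity behind Proposition~\ref{pr:lin} is a version, for operators that are not self-adjoint, of the pseudo-linearisation in \citet{Nic} and \citet{ABJN}. The latter paper also works with a finite set of eigenfunctions. What is new here is the elimination of the jump distribution through~\eqref{eq:idea}, together with the spectral results which show that this succeeds for every $\Delta$. The lower bound adapts the idea, familiar from \citet{NR} and \citet{JR}, of trading volatility for small jumps.

\subsection{The model}

Let $X$ be the real-valued Markov process with generator
\begin{equation}\label{eq:gen}
L_\zeta f(x)=\tfrac12a_\theta(x)f''(x)+b_\theta(x)f'(x)
+\sum_{j=1}^J\ell_j(x)\int\{f(x+z)-f(x)\}\,\nu_j(dz),
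\end{equation}
where $\zeta=(\theta,\nu_1,\dots,\nu_J)$ is unknown. Thus there are $J$ types of jump, and both the total mass and the shape of each $\nu_j$ are unknown. We assume the following.
\begin{enumerate}
\item[(A1)] The functions $a_\theta$ and $b_\theta$ are $C^\infty$, have period $1$, and are affine in $\theta\in\R^p$. The parameter lies in a compact set $\Theta$ with non-empty interior, on which $a_\theta>0$.
\item[(A2)] The known functions $\ell_j\geq0$ are $C^\infty$ and have period $1$.
\item[(A3)] The $\nu_j$ are measures on $\R$ with $\int(1+|z|)\,\nu_j(dz)\leq M$, for a given $M>0$.
\end{enumerate}
The parameter space $\cZ$ is compact and metrisable when the measures carry the weak topology. Periodicity makes the spectrum discrete, and it keeps Brownian motion with compound Poisson jumps as a special case. We observe $Y_i=X_{i\Delta}$ for $i=0,\dots,n$, where $\Delta>0$ and $X_0$ are fixed.

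For $t\in\R^p$ put $\dot a_t=a_{\theta+t}-a_\theta$ and $\dot b_t=b_{\theta+t}-b_\theta$. These do not depend on $\theta$. Define
\begin{equation}\label{eq:null}
\cN=\bigl\{t\in\R^p:\ \dot a_t\text{ and }\dot b_t\text{ both lie in }\operatorname{span}(\ell_1,\dots,\ell_J)\bigr\}.
\end{equation}
For $c\neq0$ we call $c^\top\theta$ \emph{separated} if $c$ is orthogonal to $\cN$, and \emph{confounded} otherwise.

\section{Technical background}\label{sec:tech}

\subsection{Notation and basic estimates}

Let $N\geq3$ be an odd integer, to be fixed after Lemma~\ref{le:spec}, and let $\T=\R/N\Z$. The process $X$ modulo $N$ is Markov. Write $H^r$ for the complex Sobolev spaces on $\T$ and $\|\cdot\|$ for the norm of $L^2=H^0$, with Lebesgue measure normalised to mass one. Transposes refer to the bilinear pairing $\langle v,f\rangle=N^{-1}\int_\T vf$.

Write $P_s$ for the transition semigroup, $P=P_\Delta$, and $p_s(x,y)$ for the transition density on $\R$. Primes on these and similar objects indicate a second parameter value $\zeta'$. Constants $C$ may depend on the model, on $\Delta$ and on $N$, but never on $\zeta$ or $n$.

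Let $\pi_\zeta$ be the invariant density on $\T$, and let $\mu_\zeta$ be the stationary law on $\T^2$ of two consecutive observations. Let $\hat\mu_n$ be the empirical measure of the pairs $(Y_{i-1},Y_i)$ modulo $N$. Let $\cH$ be the real Sobolev space $H^2(\T^2)$, with dual norm $\|\cdot\|_*$, and put
\[
d(\zeta,\zeta')=\|\mu_\zeta-\mu_{\zeta'}\|_* .
\]

\begin{lemma}\label{le:reg}
\begin{enumerate}
\item[(a)] The operator $L_\zeta$, with domain $H^2$, has compact resolvent on $L^2$. Its semigroup is analytic, and $\|P_s\|\leq C$ for $s\leq\Delta$. For integers $r\geq0$ and for $s>0$, the operators $L_\zeta:H^{r+2}\to H^r$ and $P_s:L^2\to H^r$ are norm-continuous in $\zeta$. The same holds with $L_\zeta^\top$ and $P_s^\top$ in their place.
\item[(b)] On $\T$, the kernel $P(x,\cdot)$ dominates $C^{-1}$ times Lebesgue measure. The map $\zeta\mapsto\pi_\zeta$ is continuous into every $H^r$, $\pi_\zeta\geq C^{-1}$, and $d$ is continuous.
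\item[(c)] For every integer $q$ and for $\Delta/2\leq s\leq\Delta$,
\[
\|P_s\varphi\|_{W^{q,\infty}(\R)}\leq C_q\|\varphi\|_\infty,
\qquad
\sup_x\|p_s(x,\cdot)\|_{W^{q,1}(\R)}\leq C_q .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:conc}
Consider any Markov chain on $\T$ that satisfies a minorisation as in Lemma~\ref{le:reg}(b), and let $\mu$ be its stationary pair law. For every starting point and every $\varepsilon>0$,
\[
\Prob(\|\hat\mu_n-\mu\|_*\geq\varepsilon)\leq Ce^{-n\varepsilon^2/C},
\]
where $C$ depends only on $N$ and the minorisation constant.
\end{lemma}
\begin{proof}
See Appendix A for both lemmas.
\end{proof}

\subsection{The high-frequency spectrum}

Put $\Omega=(2\pi/N)\Z\setminus2\pi\Z$. For $\omega\in(2\pi/N)\Z$ let
\[
\cF_\omega=\{f\in L^2:\ f(x+1)=e^{i\omega}f(x)\}.
\]
This space depends only on $\omega$ modulo $2\pi$. It has the orthonormal basis $e_\xi$, $\xi\in\omega+2\pi\Z$, and it is invariant under $L_\zeta$. The reason for working on a circle of length $N$ is that, for $\omega\in\Omega$, this basis never contains both $e_\xi$ and $e_{-\xi}$. The high eigenvalues on $\cF_\omega$ then have distinct real parts.

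\begin{lemma}\label{le:spec}
There is a constant $C_0$, independent of $N$, and for each $N$ there is a number $\omega_0$, with the following property. For every $\zeta$ and every $\omega\in\Omega$ with $|\omega|\geq\omega_0$, the restriction of $L_\zeta$ to $\cF_\omega$ has an algebraically simple eigenvalue $\lambda_\omega(\zeta)$, continuous in $\zeta$, such that:
\begin{enumerate}
\item[(a)] No other eigenvalue on $\cF_\omega$ has the same real part. The number of eigenvalues with larger real part, counted with algebraic multiplicity, is $\#\{\xi\in\omega+2\pi\Z:|\xi|<|\omega|\}$.
\item[(b)] Uniformly in $\zeta$,
\[
\im\lambda_\omega=\beta\omega+\int\sin(\omega w)\,\rho(dw)+O(1/|\omega|).
\]
Here $\beta\in\R$ and the finite measure $\rho$ depend only on $\zeta$, and $|\beta|+\int|w|\,\rho(dw)\leq C_0$.
\end{enumerate}
\end{lemma}

From now on $N$ is a fixed odd integer with $N\geq\max(3,8C_0\Delta)$. Let $v_\omega(\zeta)\in\cF_{-\omega}$ be a unit vector with $L_\zeta^\top v_\omega=\lambda_\omega v_\omega$. It is unique up to a phase.

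Eigenvalues that differ by a multiple of $2\pi i/\Delta$ give the same eigenvalue of $P$. This is the aliasing problem of discrete sampling. The next lemma shows that it cannot affect the high eigenvalues, which are the only ones we use.

\begin{lemma}\label{le:alias}
If $\omega_0$ is chosen large enough, then $d(\zeta,\zeta')=0$ implies that $\lambda_\omega(\zeta)=\lambda_\omega(\zeta')$, and that $v_\omega(\zeta)=v_\omega(\zeta')$ up to a phase, for all $\omega\in\Omega$ with $|\omega|\geq\omega_0$.
\end{lemma}

The high eigenfunctions also supply enough equations of the form~\eqref{eq:idea}. Put $\Omega_1=2\pi/N+2\pi\Z$ and $\cF=\cF_{2\pi/N}$. Let $\cR$ be the complex span of all the functions $\dot a_t$, $\dot b_t$ and $\ell_j$. It has finite dimension.

\begin{lemma}\label{le:rank}
For every sufficiently large $\omega_*\in\Omega_1$ there is a finite set $\cK\subset\{\omega\in\Omega_1:|\omega|\geq\omega_0\}$ such that, for every $\zeta$, the map
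\[
r\mapsto\bigl(\langle v_\omega(\zeta),r\,e_{\omega_*}\rangle\bigr)_{\omega\in\cK}
\]
is injective on $\cR$.
\end{lemma}
\begin{proof}
See Appendix B for Lemmas~\ref{le:spec}--\ref{le:rank}.
\end{proof}

For any two parameter values we have $(L_{\zeta'}-L_\zeta)e_{\omega_*}=r\,e_{\omega_*}$, where
\begin{equation}\label{eq:r}
r=-\tfrac12\omega_*^2\,\dot a_t+i\omega_*\dot b_t+\sum_{j=1}^Jy_j\ell_j\in\cR,
\end{equation}
with $t=\theta'-\theta$ and $y_j=\int(e^{i\omega_*z}-1)(\nu_j'-\nu_j)(dz)$. If $d(\zeta,\zeta')=0$, Lemma~\ref{le:alias} gives $\langle v_\omega,r\,e_{\omega_*}\rangle=0$ for all $\omega\in\cK$. Lemma~\ref{le:rank} therefore yields
\begin{equation}\label{eq:same}
d(\zeta,\zeta')=0\quad\Longrightarrow\quad L_{\zeta'}e_{\omega_*}=L_\zeta e_{\omega_*}.
\end{equation}
The $y_j$ are bounded, so letting $\omega_*\to\infty$ gives $\dot a_t=\dot b_t=0$. Thus drift and volatility are always identified, and the dichotomy concerns only the rate at which they can be learned.

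\section{Inference when the parameter is separated}\label{sec:sep}

Throughout this section $c^\top\theta$ is separated.

\subsection{An exact linearisation}

The central result writes a change in $c^\top\theta$ as the integral of a smooth function against the change in the law of the data. There is no remainder term, although $\nu_j$ and $\nu_j'$ may be far apart.

\begin{proposition}\label{pr:lin}
There exist $\delta>0$ and a continuous map $(\zeta,\zeta')\mapsto\Gamma_{\zeta,\zeta'}$, from the compact set $\{d\leq\delta\}\subset\cZ^2$ into $\cH$, such that
\begin{equation}\label{eq:lin}
c^\top(\theta'-\theta)=\int\Gamma_{\zeta,\zeta'}\,d(\mu_{\zeta'}-\mu_\zeta).
\end{equation}
The function $\Gamma_\zeta:=\Gamma_{\zeta,\zeta}$ is not identically zero, and $\int\Gamma_\zeta(x,y)P(x,dy)=0$ for all $x$. If $d(\zeta,\zeta')=0$, then $\Gamma_{\zeta,\zeta'}=\Gamma_\zeta=\Gamma_{\zeta'}$.
\end{proposition}
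\begin{proof}
See Appendix C.
\end{proof}

Since $\Theta$ is bounded, we obtain a global Lipschitz bound:
\begin{equation}\label{eq:lip}
|c^\top(\theta'-\theta)|\leq C\,d(\zeta,\zeta')\qquad\text{for all }\zeta,\zeta'\in\cZ .
\end{equation}

\subsection{An asymptotically normal estimator}

Let $\hat\zeta_n$ be a measurable minimiser of $\|\hat\mu_n-\mu_\zeta\|_*$ over $\cZ$, and let $\hat\theta_n$ be its first component. We apply a one-step correction in the manner of Le Cam:
\[
T_n=c^\top\hat\theta_n+\frac1n\sum_{i=1}^n\Gamma_{\hat\zeta_n}(Y_{i-1},Y_i).
\]
Put $s^2(\zeta)=\int\Gamma_\zeta^2\,d\mu_\zeta$. This function is continuous and positive on the compact set $\cZ$, so it is bounded away from zero and infinity.

\begin{theorem}\label{th:clt}
For every $\Delta>0$, with $\Phi$ the standard normal distribution function,
\[
\sup_{\zeta\in\cZ}\ \sup_{y\in\R}\
\left|\Prob_\zeta\!\left(\frac{\sqrt n\,(T_n-c^\top\theta)}{s(\hat\zeta_n)}\leq y\right)-\Phi(y)\right|\longrightarrow0 .
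\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The usual normal intervals therefore have length of order $n^{-1/2}$ and asymptotically correct coverage, uniformly over all the jump measures allowed by (A3). These include discrete measures, measures concentrated near zero, and the zero measure.

\subsection{Maximum likelihood and Bayesian inference}

The bound~\eqref{eq:lip} also controls procedures based on the exact likelihood $\prod_ip_\Delta(Y_{i-1},Y_i)$ of the real-valued observations. Let $\cZ_1$ be the part of $\cZ$ on which $\int e^{|z|/M}\nu_j(dz)\leq M$ for all $j$. Let $K(\zeta,\zeta')$ be the supremum over $x$ of the Kullback--Leibler divergence $\int p_\Delta(x,y)\log\{p_\Delta(x,y)/p'_\Delta(x,y)\}\,dy$.

\begin{theorem}\label{th:lik}
Let $\zeta$ be the true parameter.
\begin{enumerate}
\item[(a)] Suppose that $\zeta\in\cZ_1$. Let $\tilde\zeta_n$ be an estimator with values in $\cZ_1$ whose likelihood is at least that of $\zeta$. Then $c^\top(\tilde\theta_n-\theta)=O_P(n^{-1/2+\eta})$ for every $\eta>0$.
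\item[(b)] Suppose that $n\varepsilon_n^2\geq1$, and that a prior $\Pi$ on $\cZ$ satisfies
\[
\Pi\{\zeta':K(\zeta,\zeta')\leq\varepsilon_n^2\}\geq e^{-n\varepsilon_n^2}.
\]
Then, for every $m_n\to\infty$, the posterior probability of $\{|c^\top(\theta'-\theta)|>m_n\varepsilon_n\}$ tends to zero in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Part (a) covers maximum likelihood over all jump distributions in $\cZ_1$, and over any submodel that contains the truth, regular or singular. In part (b) the prior is not required to discourage small or frequent jumps.

\section{Inference when the parameter is confounded}\label{sec:conf}

The separation condition is necessary, even when the jump measures are known up to a smooth perturbation.

Fix $\zeta^0\in\cZ$ with $\theta^0$ in the interior of $\Theta$ and with strict inequality in (A3). Suppose that each $\nu_j^0$ dominates a positive multiple of Lebesgue measure near zero. For an integer $k\geq0$, let $\mathcal U_k$ be the set of $\zeta\in\cZ$ for which every $\nu_j-\nu_j^0$ has a density supported in $[-1,1]$ with $C^k$ norm at most one.

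\begin{theorem}\label{th:lower}
Let $c^\top\theta$ be confounded. For every $\Delta>0$, every $k$ and every $\eta>0$,
\[
\liminf_{n\to\infty}\ \inf_{T}\ \sup_{\zeta\in\mathcal U_k}\Prob_\zeta\bigl(|T-c^\top\theta|>n^{-\eta}\bigr)\geq\tfrac12 ,
\]
where the infimum is over all estimators based on $Y_0,\dots,Y_n$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{Examples}\label{sec:ex}

In each example $J=1$, and the drift and the volatility have separate parameters.

\paragraph{Constant volatility and a varying jump rate.}
If $a_\theta=\sigma^2$ and $\ell$ is not constant, then $\sigma^2$ is separated. It can be estimated at rate $n^{-1/2}$ with no model for the jump sizes. This is the periodic analogue of the first simulated example in \citet{GLR}, which was designed to make jumps hard to tell from volatility.

\paragraph{Varying volatility and a constant jump rate.}
Let $\ell=1$ and let $A>0$ be a known non-constant function. If $a_\theta=\sigma^2A$, then $\sigma^2$ is separated. If $a_\theta=\theta_1+\theta_2A$, then $\theta_2$ is separated and $\theta_1$ is confounded. In any model with $\ell=1$, the differences $a_\theta(x)-a_\theta(y)$ and $b_\theta(x)-b_\theta(y)$ are separated whenever they depend on $\theta$.

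\paragraph{L\'evy processes.}
If $a_\theta$, $b_\theta$ and $\ell>0$ are constant, then $\cN=\R^p$ and every parameter is confounded. The Pareto--Beta model that \citet{GLR} fit to the S\&P500 index is of this kind on the logarithmic scale. Polynomial rates for the volatility in such a model rest on the assumed form of the jump distribution.

\section{Conclusions}

For the models considered here, the identifiability problem between jumps and continuous variation is confined to the subspace~\eqref{eq:null}. This subspace can be computed from the coefficients before any data are seen. Parameters orthogonal to it can be estimated at the parametric rate, at any sampling frequency, with no model for the jump sizes. For the remaining parameters, smoothness of the jump density does not yield any polynomial rate, and outside information of the kind used by \citet{GLR} is needed to obtain one.

The results have limits. They concern scalar processes with periodic coefficients and additive jumps of finite activity. Mean-reverting models on the whole line are not covered, because Lemma~\ref{le:spec} uses periodicity. The estimator $T_n$ is designed to prove what is possible. It uses high eigenfunctions in order to avoid aliasing, so its variance may be large, and we claim neither statistical nor computational efficiency for it. We also leave open whether the loss of $n^\eta$ in Theorem~\ref{th:lik}(a) can be removed.

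\section*{Appendix A - Regularity and concentration}

\subsection*{Proof of Lemma~\ref{le:reg}}

(a) Let $B$ denote the jump part of~\eqref{eq:gen}. Its $j$th term is the Fourier multiplier $\Psi_j(\omega)=\int(e^{i\omega z}-1)\nu_j(dz)$, followed by multiplication by $\ell_j$. We have $|\Psi_j|\leq2M$, and $\Psi_j(\omega)$ is continuous in $\zeta$ for each $\omega$. Hence $B$ is uniformly bounded on each $H^r$, and is norm-continuous in $\zeta$ as a map $H^{r+2}\to H^r$.

So $L_\zeta$ is a bounded perturbation of a uniformly elliptic operator with smooth coefficients. It is sectorial uniformly in $\zeta$, and for a large fixed $\gamma$ the map $\gamma-L_\zeta:H^{r+2}\to H^r$ is an isomorphism for every $r$. The representation
\[
(\gamma-L_\zeta)^mP_s=\frac1{2\pi i}\int(\gamma-z)^me^{sz}(z-L_\zeta)^{-1}dz,
\]
over a fixed sectorial contour, shows that the left side is norm-continuous on $L^2$. Applying $(\gamma-L_\zeta)^{-m}$ gives continuity of $P_s:L^2\to H^{2m}$. The transposes are treated in the same way.

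(b) Given the path of the diffusion without jumps, the probability of no jump before time $\Delta$ is at least $e^{-C\Delta}$. The Gaussian lower bound for the transition density of that diffusion \citep{Aro} gives the minorisation, and hence $\pi_\zeta\geq C^{-1}$. The chain is therefore uniformly ergodic, so $1$ is an algebraically simple eigenvalue of the compact operator $P^\top$. By (a), $\pi_\zeta=P^\top\pi_\zeta$ is continuous in every $H^r$. It follows that $\mu_\zeta$ is weakly continuous. Since $\cH$ embeds compactly in $C(\T^2)$, it is continuous for $\|\cdot\|_*$.

(c) Let $Q_s$ be the semigroup on $\R$ of the diffusion without jumps. We use the classical estimates for uniformly parabolic equations whose coefficients have bounded derivatives of all orders \citep{Fri}. For $s\leq\Delta$, the operator $Q_s$ is bounded on $W^{m,\infty}$, and maps $W^{m,\infty}$ to $W^{m+1,\infty}$ with norm at most $C_ms^{-1/2}$. The same holds for $Q_s^\top$ on the spaces $W^{m,1}$.

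The operators $B$ and $B^\top$ are bounded on all these spaces. The formula $P_s=Q_s+\int_0^sQ_{s-u}BP_u\,du$, its analogue for the transposes, and Gronwall's inequality transfer the estimates to $P_s$ and $P_s^\top$. The formula for the transposes also shows that $P_s^\top\delta_x$ has a density. Splitting $[0,s]$ into $q+1$ equal parts and iterating proves both bounds. \hfill$\square$

\subsection*{Proof of Lemma~\ref{le:conc}}

The pairs $Z_i$ of consecutive states form a uniformly ergodic chain. Point masses are bounded in the Hilbert space $\cH^*$, so $G(z)=\sum_{m\geq0}(\mathbb E_z\delta_{Z_m}-\mu)$ is bounded in $\cH^*$. It satisfies $\delta_z-\mu=G(z)-\mathbb E_zG(Z_1)$. Hence $n(\hat\mu_n-\mu)$ is a martingale with bounded increments, plus a bounded term.

A Hilbert space martingale that starts at zero and has $n$ increments of norm at most $C$ has norm at least $y$ with probability at most $2\exp\{-y^2/(2nC^2)\}$ \citep[Theorem~3.5]{Pin}. The lemma follows after enlarging $C$. \hfill$\square$

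\section*{Appendix B - Spectral results}

\subsection*{Proof of Lemma~\ref{le:spec}}

\emph{Normal form.} Put $\tau=\int_0^1a_\theta^{-1/2}$ and $S(x)=\tau^{-1}\int_0^xa_\theta^{-1/2}$. This is the Lamperti transform, scaled so that $S(x+1)=S(x)+1$. In the variable $y=S(x)$ the diffusion part of $L_\zeta$ is $\alpha(\partial^2+2h\partial)$, where $\alpha=1/(2\tau^2)$ and $h$ has period $1$. Let $\bar h$ be the mean of $h$, and set
\[
H(y)=\int_0^y(h-\bar h),\qquad (Uf)(y)=e^{H(y)}f(S^{-1}(y)).
\]
The operators $U$ and $U^{-1}$ preserve every $\cF_\omega$, and are bounded on $L^2$ and $H^1$ uniformly in $\zeta$. A direct calculation gives
\[
UL_\zeta U^{-1}=A+E,\qquad A=\alpha\partial^2+\beta\partial,\qquad\beta=2\alpha\bar h,
\]
where $E=\alpha(H'^2-H''-2hH')+UBU^{-1}$ satisfies $\|E\|\leq C$. Moreover
\[
Eu(y)=V(y)u(y)+\int u(y+w)\,k(y,dw),
\]
where $V$ is real, $k$ is a bounded positive kernel, and both have period $1$ in $y$. A jump $z$ corresponds to $w=S(x+z)-S(x)$, so $|w|$ is at most a constant times $|z|$. Put $\rho=\int_0^1k(y,\cdot)\,dy$. By (A3), $|\beta|+\int|w|\,\rho(dw)\leq C_0$, and none of these objects involves $N$. Finally,
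\begin{equation}\label{eq:diag}
\im\langle e_{-\omega},Ee_\omega\rangle=\int\sin(\omega w)\,\rho(dw).
\end{equation}

\emph{Gaps.} On $\cF_\omega$ the operator $A$ is normal, with eigenvalues $z_\xi=-\alpha\xi^2+i\beta\xi$ for $\xi\in\omega+2\pi\Z$. Let $\xi\neq\omega$. Because $N$ is odd and $\omega\notin2\pi\Z$, we also have $\xi\neq-\omega$. So $|\xi-\omega|$ and $|\xi+\omega|$ are both at least $2\pi/N$, and one of them is at least $|\omega|$. Therefore
\[
|\re z_\xi-\re z_\omega|\geq2g|\omega|,\qquad g=\frac{\pi}{N}\min_{\theta\in\Theta}\alpha .
\]
Choose $\omega_0$ with $g\omega_0>2\sup_\zeta\|E\|$.

For $0\leq u\leq1$, the spectrum of $A+uE$ lies within distance $\|E\|$ of that of $A$. It therefore avoids the two lines $\re z=\re z_\omega\pm g|\omega|$, and the part of it to the right of either line stays in a bounded set. The ranks of the corresponding Riesz projections do not depend on $u$ \citep[Section~IV.3]{Kat}. So $A+E$ has exactly one eigenvalue $\lambda_\omega$ between the lines, it is algebraically simple, and (a) holds. Continuity in $\zeta$, of both $\lambda_\omega$ and its Riesz projection for $L_\zeta$, follows from Lemma~\ref{le:reg}(a).

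\emph{Expansion.} On the circle $|z-z_\omega|=g|\omega|$, the resolvents of $A$ and $A+E$ differ by $O(|\omega|^{-2})$. The two Riesz projections therefore differ by $O(1/|\omega|)$. Hence $A+E$ and its transpose have eigenvectors
\begin{equation}\label{eq:vec}
\tilde u_\omega=e_\omega+O(1/|\omega|),\qquad\tilde v_\omega=e_{-\omega}+O(1/|\omega|)\qquad\text{in }L^2,
\end{equation}
for the eigenvalue $\lambda_\omega$. Pairing $(A+E)\tilde u_\omega=\lambda_\omega\tilde u_\omega$ with $e_{-\omega}$ gives, for $\omega_0$ large,
\[
\lambda_\omega=z_\omega+\langle e_{-\omega},Ee_\omega\rangle+O(1/|\omega|).
\]
Together with~\eqref{eq:diag}, this proves (b). \hfill$\square$

\subsection*{Proof of Lemma~\ref{le:alias}}

If $d(\zeta,\zeta')=0$, then $P=P'$ on $L^2$. The semigroups are compact. So the non-zero eigenvalues of $P$ on $\cF_\omega$, with algebraic multiplicities, are the numbers $e^{\Delta z}$, where $z$ runs over the eigenvalues of the generator on $\cF_\omega$ \citep[Sections~IV.3 and~V.3]{EN}.

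List them by decreasing modulus. By Lemma~\ref{le:spec}(a), $e^{\Delta\lambda_\omega}$ is simple, is the only eigenvalue of its modulus, and has a position in the list that does not depend on $\zeta$. Hence $e^{\Delta\lambda_\omega}=e^{\Delta\lambda'_\omega}$, and $v_\omega$ and $v'_\omega$ are proportional.

We may thus write $\lambda'_\omega-\lambda_\omega=2\pi i\,m_\omega/\Delta$ with $m_\omega\in\Z$. By Lemma~\ref{le:spec}(b),
\begin{equation}\label{eq:branch}
\frac{2\pi m_\omega}{\Delta}=(\beta'-\beta)\omega+\int\sin(\omega w)\,(\rho'-\rho)(dw)+O(1/|\omega|).
\end{equation}
The sum of the first two terms on the right is Lipschitz in $\omega$ with constant $2C_0$. Consecutive points of $\Omega$ are at most $4\pi/N$ apart, so between them this sum changes by at most $8\pi C_0/N\leq\pi/\Delta$. Choose $\omega_0$ so that the error term is smaller than $\pi/(2\Delta)$ in modulus. Then $m_\omega$ equals a constant $m$ for all $\omega\geq\omega_0$ in $\Omega$.

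The integral in~\eqref{eq:branch} is bounded, so $\beta'=\beta$. Now average~\eqref{eq:branch} over $\Omega\cap[\omega_0,R]$ and let $R\to\infty$. For each $w$, the averages of $\sin(\omega w)$ along the positive multiples of $2\pi/N$ tend to zero, and so do those along the positive multiples of $2\pi$. Hence the averages along $\Omega$ tend to zero. Dominated convergence gives $m=0$. The same argument applies to $\omega\leq-\omega_0$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{le:rank}}

Let $r\in\cR$ with $\|r\|=1$, so that $\|r\|_{H^1}\leq C$. Put $F=U(r\,e_{\omega_*})\in\cF$. There is $c_1>0$, independent of $r$, $\omega_*$ and $\zeta$, such that $4c_1\leq\|F\|\leq C$. Let $F_\omega=\langle e_{-\omega},F\rangle$ for $\omega\in\Omega_1$. We make three choices in turn, each uniform in $r$ and $\zeta$.

First, by~\eqref{eq:vec}, we can choose $\omega_1\geq\omega_0$ such that
\[
\sum_{|\omega|\geq\omega_1}|\langle\tilde v_\omega,F\rangle-F_\omega|^2\leq C/\omega_1\leq c_1^2 .
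\]
Second, $F_\omega=\langle r\,U^\top e_{-\omega},e_{\omega_*}\rangle$, where $U^\top e_{-\omega}=S'e^{H\circ S}e^{-i\omega S}$. Integration by parts gives $|F_\omega|\leq C(1+|\omega|)/\omega_*$. So $\sum_{|\omega|<\omega_1}|F_\omega|^2\leq c_1^2$ for every sufficiently large $\omega_*$.

Third, fix such an $\omega_*$. Since $\|F\|_{H^1}\leq C\omega_*$, we can choose $\omega_2$ with $\sum_{|\omega|>\omega_2}|F_\omega|^2\leq c_1^2$.

Let $\cK=\{\omega\in\Omega_1:\omega_1\leq|\omega|\leq\omega_2\}$. Parseval's identity and the triangle inequality give
\[
\Bigl(\sum_{\omega\in\cK}|\langle\tilde v_\omega,F\rangle|^2\Bigr)^{1/2}\geq4c_1-3c_1>0 .
\]
Since $\langle\tilde v_\omega,F\rangle=\langle U^\top\tilde v_\omega,r\,e_{\omega_*}\rangle$ and $U^\top\tilde v_\omega$ is a multiple of $v_\omega$, the lemma follows. \hfill$\square$

\section*{Appendix C - Proofs of the main results}

\subsection*{Proof of Proposition~\ref{pr:lin}}

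Fix $\omega_*$ and $\cK$ as in Lemma~\ref{le:rank}, and put $f=e_{\omega_*}$.

\emph{Step 1: eliminating the jump measures.}
Let $\cR_0\subset\cR$ be the real vector space of all functions of the form~\eqref{eq:r}, with $t\in\R^p$ and $y\in\mathbb C^J$ arbitrary. If such a function vanishes, its real and imaginary parts show that $t\in\cN$, and so $c^\top t=0$. Thus $r\mapsto c^\top t$ is a well-defined, non-zero, real-linear functional on $\cR_0$.

By Lemma~\ref{le:rank}, this functional can be written as $r\mapsto\re\sum_{\omega\in\cK}w_\omega\langle v_\omega(\zeta),rf\rangle$. Choose the vector $w\in\mathbb C^\cK$ of least Euclidean norm, and put $V_\omega(\zeta)=w_\omega v_\omega(\zeta)$. These functions do not depend on the phases of the $v_\omega$.

They are continuous in $\zeta$ in every $H^r$. Indeed, $v_\omega=e^{-\Delta\lambda_\omega}P^\top v_\omega$ can locally be chosen continuously, and the least-norm solution of a linear system of full rank is continuous in its coefficients. By~\eqref{eq:r}, for all $\zeta$ and $\zeta'$,
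\begin{equation}\label{eq:step1}
c^\top(\theta'-\theta)=\re\sum_{\omega\in\cK}\langle V_\omega(\zeta),(L_{\zeta'}-L_\zeta)f\rangle .
\end{equation}

\emph{Step 2: passing from generators to transition operators.}
Fix $\omega\in\cK$, and write $\lambda=\lambda_\omega(\zeta)$, $\kappa=e^{\Delta\lambda}$ and $L'=L_{\zeta'}$. On $\cF$ define
\[
W=\int_0^\Delta e^{\lambda(\Delta-s)}P'_s\,ds .
\]
This operator is compact, maps $\cF$ into $H^2$, and satisfies $(L'-\lambda)W=P'-\kappa$. With $\gamma$ as in Appendix~A,
\[
(\gamma-L')W=\kappa-P'+(\gamma-\lambda)W .
\]
The right side is a non-zero scalar plus a compact operator, and it is norm-continuous in $(\zeta,\zeta')$. Its kernel is $\ker W$, which therefore has finite dimension.

We claim that $\ker W=\{0\}$ when $d(\zeta,\zeta')=0$. The kernel is invariant under every $P'_s$. If it were non-trivial, it would contain an eigenvector of $L'$, with eigenvalue $z$ say, and then $\int_0^\Delta e^{(z-\lambda)s}ds=0$. This forces $z\neq\lambda$ and $\re z=\re\lambda$. But $\lambda=\lambda_\omega(\zeta')$ by Lemma~\ref{le:alias}, so this contradicts Lemma~\ref{le:spec}(a).

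By the Fredholm alternative, $(\gamma-L')W$ is invertible on the set $\{d=0\}$. Invertibility is an open condition, $\cZ^2$ is compact and $\cK$ is finite. So there is $\delta>0$ such that it is invertible on $\{d\leq\delta\}$, for all $\omega\in\cK$. On that set define
\[
\psi_\omega=\{(\gamma-L')W\}^{-1}(\gamma-L')f .
\]
Then $W\psi_\omega=f$, and consequently
\begin{equation}\label{eq:psi}
(P'-\kappa)\psi_\omega=(L'-\lambda)f .
\end{equation}
The function $\psi_\omega$ is continuous in $(\zeta,\zeta')$ in $L^2$. Since $\kappa\psi_\omega=P'\psi_\omega-(L'-\lambda)f$, it is continuous in every $H^r$.

Now pair~\eqref{eq:psi} with $V_\omega=V_\omega(\zeta)$, and use $P^\top V_\omega=\kappa V_\omega$ and $L_\zeta^\top V_\omega=\lambda V_\omega$. This gives
\begin{equation}\label{eq:step2}
\langle V_\omega,(P'-P)\psi_\omega\rangle=\langle V_\omega,(L_{\zeta'}-L_\zeta)f\rangle .
\end{equation}

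\emph{Step 3: the function $\Gamma$.}
Define
\[
\Gamma_{\zeta,\zeta'}(x,y)=\re\sum_{\omega\in\cK}\frac{V_\omega(x)}{\pi_\zeta(x)}\,\{\psi_\omega(y)-P'\psi_\omega(x)\}.
\]
This is continuous in $(\zeta,\zeta')$ as an element of $\cH$. Its conditional mean given $x$ under $P'$ is zero, so $\int\Gamma_{\zeta,\zeta'}\,d\mu_{\zeta'}=0$. By~\eqref{eq:step2} and~\eqref{eq:step1},
\[
\int\Gamma_{\zeta,\zeta'}\,d\mu_\zeta=\re\sum_{\omega\in\cK}\langle V_\omega,(P-P')\psi_\omega\rangle=-c^\top(\theta'-\theta).
\]
This proves~\eqref{eq:lin}.

The spaces $\cF$, $\overline{\cF}$ and the constants are mutually orthogonal. So the component of $\Gamma_\zeta(x,\cdot)$ in $\cF$ is $\sum_\omega V_\omega(x)\psi_\omega/\{2\pi_\zeta(x)\}$. At least one $V_\omega$ is non-zero, the non-zero ones are linearly independent, and every $\psi_\omega$ is non-zero because $W\psi_\omega=f$. Hence $\Gamma_\zeta\neq0$.

Finally, let $d(\zeta,\zeta')=0$. Then $P$, $\pi$, $\lambda_\omega$ and $V_\omega$ agree at the two parameter values by Lemma~\ref{le:alias}, and $L_\zeta f=L_{\zeta'}f$ by~\eqref{eq:same}. So the versions of $\psi_\omega$ built from $(\zeta,\zeta)$, $(\zeta,\zeta')$ and $(\zeta',\zeta')$ solve the same equation~\eqref{eq:psi}. Pairing $W\psi_\omega=f$ with $v_\omega$ shows that they also share the value $\langle v_\omega,\psi_\omega\rangle=\langle v_\omega,f\rangle/(\Delta\kappa)$. As $\kappa$ is an algebraically simple eigenvalue of $P$ on $\cF$, the three versions coincide. Hence $\Gamma_\zeta=\Gamma_{\zeta,\zeta'}=\Gamma_{\zeta'}$. \hfill$\square$

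\subsection*{Proof of Theorem~\ref{th:clt}}

It is enough to prove convergence in distribution along an arbitrary sequence of true values $\zeta_n$. Write $\hat\zeta=\hat\zeta_n$. By the definition of $\hat\zeta$ and Lemma~\ref{le:conc},
\[
d(\hat\zeta,\zeta_n)\leq2\|\hat\mu_n-\mu_{\zeta_n}\|_*=O_P(n^{-1/2}).
\]
The quantities $\|\Gamma_{\zeta,\zeta'}-\Gamma_{\zeta'}\|_\cH$, $\|\Gamma_\zeta-\Gamma_{\zeta'}\|_\cH$ and $|s(\zeta)-s(\zeta')|$ are continuous on the compact set $\{d\leq\delta\}$, and vanish where $d=0$. So they tend to zero uniformly as $d\to0$, and at $(\hat\zeta,\zeta_n)$ they are $o_P(1)$.

We have $\int\Gamma_{\hat\zeta}\,d\mu_{\hat\zeta}=0$. By~\eqref{eq:lin}, with probability tending to one,
\begin{align*}
T_n-c^\top\theta_n
&=\int\Gamma_{\hat\zeta}\,d(\hat\mu_n-\mu_{\hat\zeta})-\int\Gamma_{\hat\zeta,\zeta_n}\,d(\mu_{\zeta_n}-\mu_{\hat\zeta})\\
&=\int\Gamma_{\zeta_n}\,d(\hat\mu_n-\mu_{\zeta_n})+o_P(n^{-1/2})\\
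&=\frac1n\sum_{i=1}^n\Gamma_{\zeta_n}(Y_{i-1},Y_i)+o_P(n^{-1/2}).
\end{align*}
The summands are uniformly bounded martingale differences. Since $\cH$ is an algebra, the functions $\Gamma_{\zeta_n}^2$ are bounded in $\cH$. Lemma~\ref{le:conc} then shows that the average of the squared summands is $s^2(\zeta_n)+o_P(1)$. The martingale central limit theorem \citep[Theorem~3.2]{HH} completes the proof. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th:lik}}

Both parts follow the standard testing approach to rates of convergence \citep{GV}. For $\varepsilon>0$ put
\[
A_n=\{\|\hat\mu_n-\mu_\zeta\|_*\leq\varepsilon\},\qquad\mathcal B=\{\zeta':d(\zeta,\zeta')\geq3\varepsilon\}.
\]
By~\eqref{eq:lip}, it is enough to exclude $\mathcal B$ for a suitable $\varepsilon$. By Lemma~\ref{le:conc}, $\Prob_\zeta(A_n)\to1$ whenever $n\varepsilon^2\to\infty$.

(a) Take $\varepsilon=n^{-1/2+\eta}$. By Lemma~\ref{le:reg}(c) and the Chapman--Kolmogorov equation, every mixed derivative of $p_\Delta(x,y)$ is bounded uniformly over $\cZ$. On $\cZ_1$ the generator satisfies $Le^{\pm x/M}\leq Ce^{\pm x/M}$, so an increment exceeds $R$ in modulus with probability at most $Ce^{-R/M}$. As $p_\Delta$ is Lipschitz, it follows that $p_\Delta(x,x+w)\leq Ce^{-|w|/(2M)}$.

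The functions $(x,w)\mapsto p_\Delta(x,x+w)$ have period $1$ in $x$. Let $R$ be a large multiple of $\log n$. A ball of $C^q([0,1]\times[-R,R])$ has an $n^{-2}$-net in the supremum norm whose cardinality has logarithm at most $C_qRn^{4/q}$ \citep[Theorem~2.7.1]{VW}. Take $q>4/\eta$. For large $n$ we then find at most $\exp(n^\eta)$ points $\zeta^{(m)}\in\mathcal B\cap\cZ_1$, with transition densities $p^{(m)}$, and a function $u_n\geq0$ with $\int u_n\leq1/n$, which have the following property. Every $\zeta'\in\mathcal B\cap\cZ_1$ satisfies, for some $m$,
\[
p'_\Delta(x,y)\leq\bar p_m(x,y):=p^{(m)}(x,y)+u_n(y-x)\qquad\text{for all }x,y .
\]

The Markov kernel $\bar p_m/(1+\int u_n)$ projects to $\T$, satisfies a uniform minorisation, and is within $1/n$ of $p^{(m)}$ in total variation. Its stationary pair law is therefore within $C/n$ of $\mu_{\zeta^{(m)}}$. By Lemma~\ref{le:conc}, its chain gives $A_n$ probability at most $Ce^{-n\varepsilon^2/C}$. A change of measure yields
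\[
\Prob_\zeta\Bigl(A_n,\ \prod_i\bar p_m(Y_{i-1},Y_i)\geq\prod_ip_\Delta(Y_{i-1},Y_i)\Bigr)\leq(1+1/n)^n\,Ce^{-n^{2\eta}/C}.
\]
Summing over $m$ gives $\Prob_\zeta(A_n,\ \tilde\zeta_n\in\mathcal B)\to0$.

(b) Take $\varepsilon=m_n\varepsilon_n/(3C)$, with $C$ as in~\eqref{eq:lip}. Let $\Lambda(\zeta')$ be the likelihood ratio of $\zeta'$ to $\zeta$. Let $Z$ be the average of $-\log\Lambda$ under $\Pi$ conditioned on $\{K(\zeta,\cdot)\leq\varepsilon_n^2\}$. On that set,
\[
\mathbb E_\zeta(-\log\Lambda)^+=\mathbb E_\zeta(-\log\Lambda)+\mathbb E_\zeta(\log\Lambda)^+\leq n\varepsilon_n^2+1 .
\]
So $Z\leq m_nn\varepsilon_n^2$ with probability at least $1-2/m_n$. On this event Jensen's inequality gives
\[
\int\Lambda\,d\Pi\geq\exp\{-(1+m_n)n\varepsilon_n^2\}.
\]
On the other hand, Lemma~\ref{le:conc} gives
\[
\mathbb E_\zeta\Bigl[\mathbf 1_{A_n}\int_{\mathcal B}\Lambda\,d\Pi\Bigr]\leq\sup_{\zeta'\in\mathcal B}\Prob_{\zeta'}(A_n)\leq Ce^{-m_n^2n\varepsilon_n^2/C}.
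\]
Comparing the two bounds shows that the posterior probability of $\mathcal B$ tends to zero in probability. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th:lower}}

Choose $t\in\cN$ with $c^\top t=1$, and write $\dot a_t=\sum_j\alpha_j\ell_j$ and $\dot b_t=\sum_j\beta_j\ell_j$. Fix an integer $q\geq3$ with $2(k+4)/q<\eta$. Choose $K_1,K_2\in C_c^\infty(-1,1)$ such that $\int z^mK_i(z)\,dz=\mathbf 1\{m=i\}$ for $0\leq m<q$. For small $h>0$ put $\varepsilon=h^{k+4}$ and
\[
\chi_j(z)=-\varepsilon\{\beta_jh^{-2}K_1(z/h)+\alpha_jh^{-3}K_2(z/h)\}.
\]
This function is supported in $[-h,h]$ and has $C^k$ norm $O(h)$. Its first moment is $-\varepsilon\beta_j$, its second moment is $-\varepsilon\alpha_j$, and its other moments of order below $q$ vanish.

Let $\zeta'$ have components $\theta^0+\varepsilon t$ and $\nu_j^0+\chi_j(z)\,dz$. For small $h$ these measures are positive and $\zeta'\in\mathcal U_k$. The difference of the two generators is $D=L_{\zeta'}-L_{\zeta^0}=\sum_j\ell_jD_j$, where
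\[
D_j\varphi=\varepsilon\bigl(\tfrac12\alpha_j\varphi''+\beta_j\varphi'\bigr)+\int\{\varphi(\cdot+z)-\varphi\}\,\chi_j(z)\,dz .
\]
In Taylor's formula with integral remainder, all terms of order below $q$ cancel. The same is true for the transpose of $D_j$. Hence, on $\R$,
\[
\|D\varphi\|_\infty\leq Ch^q\|\varphi\|_{W^{q,\infty}},\qquad\|D^\top v\|_{L^1}\leq Ch^q\|v\|_{W^{q,1}} .
\]

Let $\varphi$ be smooth with bounded derivatives and $\|\varphi\|_\infty\leq1$. With $P_s$ the semigroup at $\zeta^0$, Duhamel's formula reads
\[
(P'-P)\varphi(x)=\int_0^\Delta P'_sDP_{\Delta-s}\varphi(x)\,ds .
\]
For $s\leq\Delta/2$ the integrand is bounded by $\|DP_{\Delta-s}\varphi\|_\infty$. For $s\geq\Delta/2$ it is bounded by $\|D^\top p'_s(x,\cdot)\|_{L^1}$. By Lemma~\ref{le:reg}(c), both are at most $Ch^q$. So the two transition kernels on $\R$ are within $Ch^q$ in total variation, uniformly in $x$, and the two laws of $(Y_0,\dots,Y_n)$ are within $Cnh^q$.

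Take $h=n^{-2/q}$. The total variation distance then tends to zero. The two values of $c^\top\theta$ differ by $\varepsilon=n^{-2(k+4)/q}$, which exceeds $2n^{-\eta}$ for large $n$. No estimate is within $n^{-\eta}$ of both values, so for any estimator the two error probabilities sum to at least $1-C/n$. \hfill$\square$

\end{document}
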